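# A Short Proof of the Convergence Theorem for the Method of Local Convex Majorants

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Nurminskii–Shamrai method for variational-like inequalities is considered under the smoothness and majorization assumptions of its authors. Every limit point of the iterates is shown to be a solution, provided that a solution exists and the initial level set contains no stationary points of the gap function except global minimizers. The proof is one chain of inequalities, based on Taylor's formula and the closedness of level sets. Under the same assumptions, the whole sequence converges if one of its limit points is an isolated solution. An example shows that it need not converge in general, even on a compact feasible set.

**Keywords:** variational-like inequality, gap function, local convex majorant, limit point, stationary point

## INTRODUCTION

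Equilibrium problems in mechanics, economics, and transport are often posed as variational inequalities (see [1]). Changing variables in such a problem leads to a variational-like inequality (see [2, 3]), in which one seeks $x\in X$ satisfying

$$G^{\mathrm T}(x)[F(y)-F(x)]\ge 0\quad \forall y\in X. \tag{1}$$

Here, $X\subseteq\mathbb R^n$ is nonempty, closed, and convex, and $G,F:X\to\mathbb R^m$.

Nurminskii and Shamrai [3] solve (1) by repeatedly minimizing a convex majorant of a gap function over a trust region. Their main result [3, Theorem 2] states that the iterates converge to a solution if the initial level set contains no local minima or stationary points other than global minimizers. Their argument takes solvability for granted and concludes that *every limit point of the iterates is a solution*. We prove the theorem in this sense, under the same assumptions. Read literally, as convergence of the whole sequence, it is false (see Section 4).

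The proof in [3] uses the theory of weakly convex functions, the formula for the directional derivative of a maximum, a lemma equating the derivatives of the gap function and the majorant, and semicontinuity of the set of feasible steps. The method is also of the prox-linear, or composite Gauss–Newton, type, for which stationarity of limit points goes back to [4]. Two short general arguments are available.

The shortest known to us is that of Razaviyayn, Hong, and Luo [5, Theorem 1], who pass to the limit in the majorant. To use it here, one must verify that the majorant has the same directional derivatives as the objective, which is the lemma of [3]. One must also verify that the majorant is jointly continuous and allow for the moving trust region. The second argument, due to Drusvyatskiy, Ioffe, and Lewis [6, Corollary 3.3], uses Ekeland's principle. It requires showing first that the steps tend to zero and that the objective values tend to the value at the limit point.

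In this paper, the majorant is eliminated *before* passing to the limit. The next value of the gap function is compared with its value at a fixed trial point, and the iterate then enters the bound only through a squared distance. None of the verifications listed above is needed. The comparison inequality itself is not new: versions of it were used for rate estimates by Nesterov [7] and Mairal [8, Lemma 2.1], and one occurs inside the proof of [6, Theorem 3.1]. The use of monotonicity along a subsequence is as in [5]. The simplification lies in observing that these two steps already prove the theorem.

## 1. NOTATION AND DEFINITIONS

The norm is Euclidean, $a_+=\max\{a,0\}$, and $U_r(x)$ is the closed ball of radius $r$ about $x$. The solution set of (1) is denoted by $X^*$. A limit point of a sequence is the limit of one of its subsequences.

**Definition.** A point $x\in X$ is *stationary* for $\varphi:X\to\mathbb R$ if

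$$\liminf_{\tau\to+0}\,[\varphi(x+\tau d)-\varphi(x)]/\tau\ge0\quad\text{whenever } x+d\in X.$$

Every local minimizer is stationary, so local minima need no separate hypothesis below.

## 2. THE GAP FUNCTION AND ITS LOCAL CONVEX MAJORANT

As in [3], the mappings $G$ and $F$ are twice continuously differentiable, and the *gap function*

$$\varphi(x)=\sup_{y\in X}h(x,y),\qquad h(x,y)=G^{\mathrm T}(x)[F(x)-F(y)],$$

is finite on $X$. Since $h(x,x)=0$, we have $\varphi\ge0$, and (1) says exactly that $\varphi(x)=0$. The level sets $\{x\in X:\varphi(x)\le c\}$ are closed, because $\varphi$ is a supremum of continuous functions.

For parameters $R,\delta>0$, put

$$\psi(x,z)=\sup_{y\in X}\big[h(x,y)+\nabla_xh(x,y)^{\mathrm T}z\big]+R\|z\|^2,\qquad Z(x)=\{z:\|z\|\le\delta,\ x+z\in X\}.$$

This is the majorant (11) of [3], written in terms of $h$. Note that $\psi(x,0)=\varphi(x)$.

Fix a nonempty level set $X^0=\{x\in X:\varphi(x)\le\alpha\}$. We use two assumptions.

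**(A)** $\varphi(x+z)\le\psi(x,z)$ for all $x\in X^0$ and $z\in Z(x)$.

**(B)** For each $\bar x\in X^0$, there are $r\in(0,\delta]$ and $L\ge0$ such that $\|\nabla^2_{xx}h(x,y)\|\le2L$ for all $x\in X\cap U_r(\bar x)$ and $y\in X$.

Both are made in [3]. Assumption (A) is the rule for choosing $\delta$ there. The Hessians of the two terms $G^{\mathrm T}(x)F(x)$ and $-G^{\mathrm T}(x)F(y)$ of $h$ are assumed there to have norm at most $R$ on $U_\delta(\bar x)$, which gives (B) with $r=\delta$ and $L=R$. If these Hessian bounds hold throughout $X$, then (A) also follows from them by Taylor's formula.

Under (B), the function $\varphi+L\|\cdot\|^2$ is a supremum of convex functions on $X\cap U_r(\bar x)$. Hence, on $X^0$, the lower limit in the Definition is the ordinary directional derivative, and our notion of stationarity is that of [3].

## 3. THE METHOD AND ITS CONVERGENCE

*Initialization.* Take any $x^0\in X^0$.

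*Iteration.* For $k=0,1,\dots$, set

$$z^k=\operatorname*{arg\,min}_{z\in Z(x^k)}\psi(x^k,z),\qquad x^{k+1}=x^k+z^k. \tag{2}$$

The minimizer exists and is unique, since $\psi(x^k,\cdot)$ is lower semicontinuous and strongly convex, and $Z(x^k)$ is compact and convex. If $z^k=0$, the sequence is constant from then on, so finite termination is included.

**Theorem 1.** *Let* (A) *and* (B) *hold. Then every limit point of $\{x^k\}$ lies in $X^0$ and is stationary for $\varphi$. In particular, if $X^*\ne\varnothing$ and*

**(C)** *$X^0$ contains no stationary points of $\varphi$ other than global minimizers,*

*then every limit point of $\{x^k\}$ solves* (1).

**Proof.** By (A), (2), and induction, $x^k\in X^0$ and

$$\varphi(x^{k+1})\le\psi(x^k,z^k)\le\psi(x^k,0)=\varphi(x^k).$$

Let $\bar x$ be a limit point. Since level sets are closed, $\varphi(\bar x)\le\varphi(x^k)$ for all $k$, and so $\bar x\in X^0$.

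Take $r$ and $L$ from (B), and fix $u\in X$ with $\|u-\bar x\|<r$. If $x^k$ is close enough to $\bar x$, then $u-x^k\in Z(x^k)$ and $[x^k,u]\subset X\cap U_r(\bar x)$. Taylor's formula then gives

$$h(x^k,y)+\nabla_xh(x^k,y)^{\mathrm T}(u-x^k)\le h(u,y)+L\|u-x^k\|^2\quad\forall y\in X.$$

Taking the supremum over $y$, we obtain the last inequality in the chain

$$\varphi(\bar x)\le\varphi(x^{k+1})\le\psi(x^k,z^k)\le\psi(x^k,u-x^k)\le\varphi(u)+(R+L)\|u-x^k\|^2. \tag{3}$$

Letting $x^k\to\bar x$ along a subsequence yields

$$\varphi(u)-\varphi(\bar x)\ge-(R+L)\|u-\bar x\|^2 .$$

Put $u=\bar x+\tau d$, divide by $\tau$, and let $\tau\to+0$. This shows that $\bar x$ is stationary. Under (C), it is a global minimizer, and if $X^*\neq\varnothing$, the minimum value is $0$. ∎

This completes the proof of the convergence theorem. The rest of the paper concerns convergence of the whole sequence and is not used in that proof.

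**Corollary.** *Let* (A)–(C) *hold and $X^*\ne\varnothing$.*

(i) *If $\{x^k\}$ is bounded (for example, if $X^0$ is bounded), then $\operatorname{dist}(x^k,X^*)\to0$ and $\varphi(x^k)\to0$.*

(ii) *If a limit point $\bar x$ is an isolated point of $X^*$, then $x^k\to\bar x$. In particular, a bounded sequence $\{x^k\}$ converges to a solution whenever $X^*$ is finite.*

**Proof.** (i) A bounded sequence approaches the set of its limit points, which lies in $X^*$. For the values, take $u=\bar x$ in (3) and use monotonicity.

(ii) We use the classical argument of Ostrowski [9]. Since $\psi(x^k,z)-R\|z\|^2$ is convex in $z$, for $0<t<1$ we have

$$\psi(x^k,z^k)\le\psi(x^k,tz^k)\le t\psi(x^k,z^k)+(1-t)\varphi(x^k)-Rt(1-t)\|z^k\|^2.$$

Rearrange, divide by $1-t$, let $t\to1$, and apply (A). This gives

$$\varphi(x^k)-\varphi(x^{k+1})\ge R\|z^k\|^2, \tag{4}$$

so $z^k\to0$.

Let $\varepsilon>0$ be so small that $U_{2\varepsilon}(\bar x)$ contains no other solution. The compact shell $\varepsilon\le\|x-\bar x\|\le2\varepsilon$ contains no limit point. Thus, for large $k$, the iterates avoid the shell, and the steps are too short to cross it. The sequence enters $U_\varepsilon(\bar x)$ infinitely often, so it eventually stays there. ∎

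## 4. EXAMPLES

We now show that Theorem 1 is the correct form of [3, Theorem 2]. In all the examples, $\delta=1$ and $\alpha=\varphi(x^0)$. The suprema defining $\varphi$ and $\psi$ are attained, and $R$ is large enough for the Hessian bounds of [3] to hold throughout $X$. Thus, all the standing assumptions of [3] are satisfied.

### Absence of Solutions or of Limit Points

Let $X=[0,\infty)$, $F(x)=(\cos x,\sin x)^{\mathrm T}$, and $G=fF$, where $f\ge0$ is a $C^2$ function with $f,f',f''$ bounded. Then $h(x,y)=f(x)[1-\cos(x-y)]$ and $\varphi=2f$.

If $f\equiv1$, then (C) holds but (1) has no solution. Hence, solvability must be assumed.

If $f(x)=xe^{-x}$ and $x^0=2$, then $X^*=\{0\}$. The only other stationary point is $1\notin X^0$, so (C) holds. The set $X^0$ misses $[1,2)$, and the steps have length at most $1$. The iterates therefore stay in $[2,\infty)$ and, by Theorem 1, have no limit point.

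### A Bounded Sequence That Does Not Converge

Nonconvergent bounded trajectories are known for gradient flows (see [10]) and for gradient descent with a constant step (see [11]). For Gauss–Newton methods, they are excluded when the data are definable, for example semialgebraic (see [12]). Here we need an example that is a gap function and satisfies (C). It is obtained by combining a length estimate of Łojasiewicz type with a shooting argument in the manner of Ważewski.

**Theorem 2.** *There are $C^2$ functions $G,F$ on a rectangle $X\subset\mathbb R^2$, parameters $R,\delta$, and a point $x^0$ such that* (A)–(C) *hold and $X^*\ne\varnothing$, but $\{x^k\}$ does not converge.*

**Proof.** *Step 1: the problem.* Let $X=[0,1]\times[-4,4]$. For $x_1>0$, put

$$w(x)=x_2-2\sin(1/x_1),\qquad g(x)=x_1^2\,(1-w(x)^2)_+,$$

and put $g=0$ for $x_1=0$. The function $g$ is continuous and takes values in $[0,1]$. It is positive exactly on the connected strip

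$$\Omega=\{x\in X:x_1>0,\ |w(x)|<1\},$$

where $|x_2|<3$. Let $f=g^3=x_1^6(1-w^2)_+^3$. The first and second derivatives of $w$ are $O(x_1^{-2})$ and $O(x_1^{-4})$. Hence, those of $f$ are $O(x_1^4)$ and $O(x_1^2)$, and $f\in C^2(X)$.

Take $m=1$, $G=f$, and $F(x)=-(x_2-3)_+^3$. Then $GF\equiv0$ and $h(x,y)=f(x)(y_2-3)_+^3$, so

$$\varphi=f,\qquad X^*=X\setminus\Omega,\qquad \psi(x,z)=\big(f(x)+\nabla f(x)^{\mathrm T}z\big)_++R\|z\|^2.$$

Choose $R=\max\{250,\max_X\|\nabla^2f\|\}$. On each curve $w=\mathrm{const}$ in $\Omega$, the function $f$ is a positive multiple of $x_1^6$. The tangent direction along which $x_1$ decreases is thus a feasible descent direction. Hence, no point of $\Omega$ is stationary, and (C) holds for every $x^0$.

*Step 2: the iteration.* On $\Omega$,

$$\nabla g=\big(2x_1(1-w^2)-4w\cos(1/x_1),\ -2x_1^2w\big)^{\mathrm T},\qquad\|\nabla g\|\le7 .$$

Therefore, $g$ is $7$-Lipschitz on $X$ and $\|\nabla f\|\le21g^2$.

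Let $T(x)$ be the projection of $x-\nabla f(x)/(2R)$ onto $X$. The map $T$ is continuous. For $x\in\Omega$, the vector $z=T(x)-x$ minimizes $\nabla f(x)^{\mathrm T}z+R\|z\|^2$ subject to $x+z\in X$, and

$$\|z\|\le\|\nabla f(x)\|/(2R)\le g(x)/21.$$

It follows that $\|z\|\le\delta$ and $f(x)+\nabla f(x)^{\mathrm T}z\ge0$. So $z$ also minimizes $\psi(x,\cdot)$ on $Z(x)$, and the method is $x^{k+1}=T(x^k)$. By the Lipschitz bound, the whole segment $[x,T(x)]$ lies in $\Omega$.

Since $|x_2|<3$, the projection does not alter the second coordinate. Hence, $R\|z\|\ge R|z_2|=3g(x)^2x_1^2|w(x)|$. On the other hand, (4) gives

$$R\|z\|^2\le g(x)^3-g(T(x))^3\le3g(x)^2\,[g(x)-g(T(x))].$$

Combining the two estimates, we obtain

$$x_1^2\,|w(x)|\,\|T(x)-x\|\le g(x)-g(T(x))\quad\forall x\in\Omega. \tag{5}$$

*Step 3: the initial point.* Let $\Gamma_\pm=\{x\in X:x_1>0,\ w(x)=\pm1\}$ be the two edges of the strip. Let $\Omega_\pm$ be the set of points of $\Omega$ whose iterates converge to a point of $\Gamma_\pm$.

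Given $p\in\Gamma_+$, choose $\rho,c>0$ so that $x_1>0$ and $x_1^2w(x)\ge c$ on $X\cap U_\rho(p)$. The set

$$V=\{x\in X:\|x-p\|+g(x)/c<\rho\}$$

is an open neighborhood of $p$ in $X$. By (5), $T$ maps $V\cap\Omega$ into itself, and the steps starting from any $x\in V\cap\Omega$ have total length at most $g(x)/c$. These iterates therefore converge to a point of $\overline\Omega\cap U_\rho(p)$. By Theorem 1, this point is not in $\Omega$, so it lies on $\Gamma_+$. Thus, $V\cap\Omega\subset\Omega_+$, and $\Omega_+$ is nonempty.

The set $\Omega_+$ is also open in $\Omega$. Indeed, iterates converging to $p$ enter $V$ after finitely many steps, and by the continuity of $T$, so do the iterates of all nearby points. The same reasoning applies to $\Omega_-$. Since $\Omega$ is connected and the sets $\Omega_\pm$ are disjoint, there is a point $x^0\in\Omega\setminus(\Omega_+\cup\Omega_-)$.

Suppose that its iterates converge. The limit lies in $\overline\Omega\setminus\Omega$ by Theorem 1, and it is not on $\Gamma_\pm$, so its first coordinate is $0$. The polygonal line through the iterates stays in $\Omega$ and tends to the same limit. Every tail of this line therefore contains points with $\sin(1/x_1)=1$, where $x_2>1$, and points with $\sin(1/x_1)=-1$, where $x_2<-1$. This contradicts convergence. ∎

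## REFERENCES

1. P. T. Harker and J. S. Pang, "Finite-Dimensional Variational Inequality and Nonlinear Complementarity Problems: A Survey of Theory, Algorithms and Applications," Math. Program. **48**, 161–220 (1990).
2. J. Parida, M. Sahoo, and A. Kumar, "A Variational-Like Inequality Problem," Bull. Austral. Math. Soc. **39**, 225–231 (1989).
3. E. A. Nurminskii and N. B. Shamrai, "A Method of Local Convex Majorants for Solving Variational-Like Inequalities," Comput. Math. Math. Phys. **47** (3), 341–348 (2007).
4. J. V. Burke, "Descent Methods for Composite Nondifferentiable Optimization Problems," Math. Program. **33**, 260–279 (1985).
5. M. Razaviyayn, M. Hong, and Z.-Q. Luo, "A Unified Convergence Analysis of Block Successive Minimization Methods for Nonsmooth Optimization," arXiv:1209.2385.
6. D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Nonsmooth Optimization Using Taylor-Like Models: Error Bounds, Convergence, and Termination Criteria," arXiv:1610.03446.
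7. Yu. Nesterov, "Modified Gauss–Newton Scheme with Worst Case Guarantees for Global Performance," Optim. Methods Softw. **22** (3), 469–483 (2007).
8. J. Mairal, "Optimization with First-Order Surrogate Functions," in *Proc. 30th Int. Conf. on Machine Learning* (2013); arXiv:1305.3120.
9. A. M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd ed. (Academic, New York, 1966).
10. P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the Iterates of Descent Methods for Analytic Cost Functions," SIAM J. Optim. **16** (2), 531–547 (2005).
11. M. Besançon and T. Q. Le, "On the Iterate Convergence of AdaGrad for Generalized Smooth Convex Optimization," arXiv:2608.00482.
12. E. Pauwels, "The Value Function Approach to Convergence Analysis in Composite Optimization," arXiv:1604.01654.
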